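# The Communication Cost of Deep Models for Parallel Distributed Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trained neural network is evaluated by several workers, each observing part of the input, the workers have to exchange data. Restructuring and pruning try to reduce this exchange. In this paper we determine how far any method can reduce it. Consider networks with $L\ge3$ layers of width $N$ and bounded spectral norms, evaluated to a small constant accuracy by a fixed number of workers. We prove that the worst-case randomized communication is
$$\frac{N}{(\underbrace{\log\log\cdots\log}_{L-2\text{ times}}N)^{\Theta(1)}}\quad\text{bits}.$$
The lower bound holds for ReLU networks and all interactive protocols. The upper bound extends, with one more logarithm, to networks of unlimited width, with $N$ replaced by the input dimension $d$. Hence every such model of fixed depth can be evaluated with $o(1)$ bits per input coordinate. For a large enough constant norm bound, linear communication first becomes necessary at depth $(1+o(1))\log^* d$.

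## 1 Introduction

Deep models are often evaluated on data that no single node holds. In a sensor network each node sees a few input coordinates, and in a model-parallel system each processor stores a slice of the current signal. The naive solution sends everything to one place, at a cost proportional to the dimension.

Abdi, Rashidi, Fekri and Krishna [1] asked whether an already trained model can be run with much less communication. Their method, RePurpose, reassigns neurons and prunes edges between workers, and it achieves large savings in experiments. Their analysis bounds the output error in terms of the weight that was removed. It leaves open how much communication must remain.

Earlier work bearing on this question falls into three groups.

- *Compression and sampling.* Distributed inference can be made cheaper by compressing the exchanged activations [2]. Szegedy [3] proves that a network with boundedly many neurons and bounded incoming $\ell_1$ weights can be evaluated from boundedly many input coordinates.
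- *Communication lower bounds.* Vardi et al. [4] simulate networks by protocols to obtain size lower bounds. Closer to our hard instances is the XOR lift of Forrelation, for which Girish et al. [5] prove an $\widetilde\Omega(n^{1/3})$ bound. Bounds of order $n^{1-1/k}$, up to logarithms, are known for $k$-fold variants lifted with inner product gadgets [6, 7].
- *Estimation of nonsmooth functionals.* Polynomial approximation and moment matching give logarithmic rates for estimating an $\ell_1$ norm in Gaussian noise [8, 9]. Entropy estimation has a similar $n/\log n$ threshold [10]. These functionals contain a single nonlinear layer.

We answer the question for networks with bounded spectral norms. Such networks are Lipschitz, but that alone saves nothing. One can embed the inner product function on exponentially many well-separated inputs and extend it to a Lipschitz function that needs $\Omega(d)$ bits. We show that bounded depth does give a saving, and that every additional layer replaces the saving by roughly its logarithm. We know of no earlier sublinear upper bound for this class.

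### Notations

We write $|x|$ for the Euclidean norm, and $\|W\|_{\rm op}$ and $\|W\|_F$ for the spectral and Frobenius norms. The $L^r$ norm of a random variable is $\|Z\|_r$. The letters $g,g'$ denote independent standard Gaussian vectors, and $c,C$ denote positive absolute constants that may change from line to line. Entropy is in nats. Put
$$\Lambda_0(n)=n,\qquad \Lambda_{j+1}(n)=\max\{2,\ln\Lambda_j(n)\},\qquad \log^*n=\min\{j:\Lambda_j(n)=2\}.$$

## 2 Problem Statement and our Approach

A network of *depth* $L$ and *norm* $\tau$ is a function $f:\mathbb R^d\to\mathbb R$ given by
$$x^{(0)}=x,\qquad x^{(l)}=\sigma^{(l)}(W^{(l)}x^{(l-1)})\ \ (1\le l<L),\qquad f(x)=W^{(L)}x^{(L-1)}+\text{const},$$
where $\|W^{(l)}\|_{\rm op}\le\tau$. Each $\sigma^{(l)}$ applies a 1-Lipschitz function to each coordinate. These functions may differ between neurons, so biases are included.

The input satisfies $|x|\le1$, and its coordinates are partitioned among $P\ge2$ workers. The workers know $f$, share random bits, and write messages on a common blackboard. Let $\mathrm{Comm}_\varepsilon(f)$ be the least worst-case number of bits in a protocol whose answer, for every $x$, is within $\varepsilon$ of $f(x)$ with probability at least $2/3$. The answer is determined by the blackboard and the shared randomness.

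**Remark 1.** Local computation is free, so a lower bound covers neuron assignment, pruning, quantization and retraining alike. Under the Frobenius bound assumed in [1], the cost for fixed depth is independent of the dimension, since only boundedly many singular directions of $W^{(1)}$ matter. A spectral bound allows layers with full effective rank.

Our approach is as follows.

> For the upper bound, we recover the output of a network from a copy of its input corrupted by noise much larger than the signal. Opening a small random set of neurons is at least as informative as such a copy. For the lower bound, we hide one bit in a nested encoding, of which the network undoes one level per layer. Each level makes the leakage to a short protocol exponentially smaller. We measure the leakage by evaluating the acceptance probability at complex correlations.

## 3 One Logarithm per Layer

**Theorem 1.** There are absolute constants $c,\tau_0,N_0>0$ with the following properties.

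**(a)** For all $P\ge2$, $\tau\ge1$ and $0<\varepsilon<1$ there is $A=A(P,\tau,\varepsilon)$ such that every network of depth $L\ge3$ and norm $\tau$, with $d$ inputs and $N$ neurons in its first hidden layer, satisfies
$$\mathrm{Comm}_\varepsilon(f)\le A^L\min\left\{\frac{N}{\Lambda_{L-2}(N)^c},\ \frac{d}{\Lambda_{L-1}(d)^c}\right\}.$$
The other widths and the partition are arbitrary.

**(b)** Let $L\ge3$ and $d=N\ge N_0$, and suppose that no worker holds more than $2N/3$ coordinates. There is a ReLU network of depth $L$, norm $\tau_0$ and width at most $N$ with
$$\mathrm{Comm}_{1/2}(f)\ge \frac{cN}{\lambda\ln\lambda},\qquad \lambda=\Lambda_{L-2}(N).$$

By homogeneity, (b) holds for any norm $\tau>0$ at accuracy $\frac12(\tau/\tau_0)^L$. For fixed $L$ the two parts give the formula in the abstract. We now state the ingredients, which are proved in the appendices.

### 3.1 A Sublinear Protocol

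The first ingredient is a statistical result that holds for all widths.

**Theorem 2.** Let $F:\mathbb R^d\to\mathbb R$ be a network of norm 1 with $h\ge1$ hidden layers. Let $s\ge1$ and $0<\varepsilon<1$ satisfy $(2^hs/\varepsilon)^C\le\Lambda_h(d)$. There is a randomized estimator $\widehat F$ such that
$$\mathbb E\,|\widehat F(u+sg)-F(u)|\le\varepsilon\sqrt d\qquad\text{for every }u\in\mathbb R^d.$$

When $|u|\le\sqrt d$, the signal-to-noise ratio is at most $s^{-2}$, and it may tend to zero. The second ingredient replaces noise by sampling. It is a weighted version of the known comparison between weak channels and erasure channels [11].

**Lemma 3.** There is an absolute constant $C_0\ge1$ with the following property. Let $t=(t_1,\dots,t_N)$ be a finitely supported random vector, and let $B$ be a function of $t$. Let $u_i,w_i$ be real functions with $|u_i(t_i)-u_i^0|\le w_i(t_i)$ for some constants $u_i^0$. Put $Y_i=u_i(t_i)+sg_i$. Let $S$ list each pair $(i,t_i)$ independently with probability $\min\{1,C_0w_i(t_i)^2/s^2\}$. Then $H(B\mid S)\le H(B\mid Y)$.

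After rescaling to norm 1 and $|x|\le\sqrt N$, the protocol has two rounds.

> **Algorithm 1: Opening a few neurons**
> 1. Worker $k$ computes its contribution to $W^{(1)}x$ and rounds entry $i$ toward zero to $(\varepsilon/P)n_{k,i}$, with $n_{k,i}\in\mathbb Z$.
> 2. Using shared uniform variables $U_i\in[0,1]$, worker $k$ announces all $i$ with $U_i\le C_0n_{k,i}^2/s^2$.
> 3. Every worker sends its integers at the announced indices.
> 4. A decoder estimates $f(x)$ from this list.

**Remark 2.** The decoder is obtained from the minimax theorem. We do not claim that it is computationally efficient.

### 3.2 A Hard Network

Let two parties hold $X,Y\in\{\pm1\}^M$. The pairs $(X_a,Y_a)$ are independent, with uniform marginals and correlations $\mathbb EX_aY_a=\rho_a$. The acceptance probability $G(\rho)$ of a protocol is multilinear in $\rho$, so it extends to $\mathbb C^M$.

**Lemma 4.** If the protocol uses at most $\ell$ bits, then for $\rho\in[-\frac23,\frac23]^M$, $\beta\in\mathbb R^M$ and $0<t\le\frac19$,
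$$\ln|G(\rho+i\beta)|\le 9\ell t+9\sum_{a:\,\beta_a^2>t}\beta_a^2 .$$

The function $G$ is the XOR-fiber studied in [5]. Our proof uses Beckner's inequality for imaginary noise [12], which Chang et al. [13] recently used to prove Fourier level inequalities. The essential point is that the bound is quadratic in $\beta$.

**Theorem 5.** Under the hypotheses of Theorem 1(b), there are a ReLU network $f$ as described there and a random pair $(x,b)$, with $|x|=1$ and $b$ a uniform sign, such that:

1. $|f(x)-b|\le\frac14$ with probability at least $0.99$;
2. every protocol with at most $cN/(\lambda\ln\lambda)$ bits guesses $b$ with probability at most $0.6$.

Theorem 1(b) follows by taking the sign of the protocol's answer.

## 4 Consequences for Distributed Inference

### 4.1 Sensor Networks

The following corollary identifies the depth at which sending all observations stops being improvable by an unbounded factor.

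**Corollary 6.** Fix $P\ge2$, $\tau\ge\tau_0$, $0<\varepsilon\le\frac12$ and $\gamma>0$, and split the $d$ inputs evenly. Over networks of depth $L\ge3$, norm $\tau$ and unrestricted width, the worst-case communication is $o(d)$ if $L\le(1-\gamma)\log^*d$. It is $\Omega(d)$ if $L\ge\log^*d+2$.

*Proof.* In the first case $\Lambda_{L-1}(d)$ is at least a tower of exponentials of height $\gamma\log^*d-O(1)$, so $A^L/\Lambda_{L-1}(d)^c\to0$. In the second case $\lambda=2$. ∎

### 4.2 Restructuring and Pruning

The lower bound survives retraining on the data distribution and any change of architecture within bounded depth and norm.

**Corollary 7.** Let $(x,b)$ be as in Theorem 5. Let $f'$ be a network of depth $L'$, norm $\tau'$ and any width, with $b\,f'(x)\ge\frac14$ with probability at least $2/3$. However its non-input neurons are assigned to workers, at least $c'N/(\lambda\ln\lambda)$ neurons, counting inputs, send an edge to another worker. Here $c'>0$ depends only on $L',\tau',P$.

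*Proof.* Suppose that there are $m$ such neurons. Run $f'$ layer by layer, with each worker rounding its outgoing vector to Euclidean error $\eta$. Every such vector stays within a bounded distance of its value at input $0$. A bounded ball in $\mathbb R^k$ has an $\eta$-net of size $e^{O(k)}$, so the total cost is $O(m)$ bits. For a small constant $\eta$ the output changes by less than $\frac14$. Announcing its sign then guesses $b$ with probability at least $2/3$, and Theorem 5 applies. ∎

Thus constant-fraction savings are available at every fixed depth once the dimension is large enough. Savings by a power of the dimension require structure beyond spectral norm bounds.

## 5 Conclusion

We studied the communication needed to evaluate a trained network on distributed data. With bounded spectral norms and fixed depth it is always sublinear, and for width $N$ the best possible saving is a power of the $(L-2)$-fold logarithm of $N$. The results are asymptotic and the constants are large. Two gaps remain: the exact power, and one logarithm when the first layer is much wider than the input.

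## A Proof of Theorem 2

We replace the network, one layer at a time, by a random polynomial map that is accurate at the unknown point $u$. Polynomials have unbiased estimators at any noise level. The difficulty is to pass through an activation, because the estimation error of its argument has heavy tails.

### A.1 Gaussian Polynomials

Call $\zeta=g+ig'$ a *circular Gaussian*. Its law is invariant under multiplication by $e^{i\theta}$, so $\mathbb EQ(u+\zeta)=Q(u)$ for every polynomial $Q$ on $\mathbb C^d$. For functions of a real Gaussian vector, $\Pi_n$ is the projection onto Hermite degree $n$, and $U_z=\sum_nz^n\Pi_n$. For $z\in[-1,1]$, the operator $U_z$ averages over a $z$-correlated copy.

**(G1)** A scalar or Hilbert-valued polynomial of degree at most $n$ in real Gaussians satisfies $\|Q\|_r\le(r-1)^{n/2}\|Q\|_2$ for $r\ge2$ [14]. If it is real and nonzero, then $\Pr(|Q|\le t\|Q\|_2)\le Cn\,t^{1/n}$ [15].

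In the next two facts the polynomials take values in any complex normed space.

**(G2)** If $Q$ has degree at most $D$ on $\mathbb C^d$, then for $a\ge0$,
$$\|Q(u+a\zeta)\|_r\le(D+1)\max\{1,a\}^D\|Q(u+\zeta)\|_r.$$

Indeed, each homogeneous part of $Q(u+\cdot)$ at $\zeta$ is a Fourier coefficient of $\theta\mapsto Q(u+e^{i\theta}\zeta)$.

**(G3)** If $Q=\Pi_nQ$, $A$ is a real matrix and $\zeta$ is independent of $g$, then
$$\|Q(g+A\zeta)\|_r\le\Big(2\sqrt{1+\|A\|_{\rm op}^2}\Big)^n\|Q(g)\|_r.$$

To see this, let $Q^\sharp$ be the top-degree part of $Q$, so that $Q(y)=\mathbb EQ^\sharp(y+ig')$. The variable $2^{-n}Q^\sharp(g+ig')$ is a Fourier coefficient of $Q(g\cos\theta+g'\sin\theta)$, so its norm is at most $\|Q(g)\|_r$. Adding a suitable independent, rotation-invariant Gaussian to $g+ig'+A\zeta$ gives $\sqrt{1+\|A\|_{\rm op}^2}$ times a circular Gaussian. Jensen's inequality and homogeneity finish the proof.

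**(G4)** Let $Z(g)$ be a matrix-valued function whose spectral and Frobenius norms have $L^2$ norms $\alpha$ and $\beta$. Then the spectral norm of $\Pi_nZ$ has $L^2$ norm at most $3^n\sqrt{\alpha\beta}$.

Indeed, $z\mapsto U_zZ$ is analytic with values in $L^2(\|\cdot\|_{\rm op})$. Its norm is at most $\beta$ on the unit disc and at most $\alpha\le\beta$ on $[-1,1]$. In either half-disc, the diameter has harmonic measure at least $\frac12$ from every point with $|z|\le\frac13$. The two-constants theorem gives the bound $\sqrt{\alpha\beta}$ there, and Cauchy's estimate applies.

### A.2 Passing One Layer

For a polynomial map $p$ with Jacobian $J$, put
$$\alpha(p)^2=\mathbb E\|J(u+\zeta)\|_{\rm op}^2,\qquad \beta(p)^2=\mathbb E\|J(u+\zeta)\|_F^2 .$$

**Lemma 8.** There are absolute integers $C_1,C_2$ with the following property. Let $p:\mathbb R^d\to\mathbb R^n$ have degree at most $D\ge1$, and let $\sigma$ be coordinatewise 1-Lipschitz. Let $K\ge(C_1D)^{C_1D}$ be an integer and put $D'=K^{C_2D^2}$. From $D+3$ independent samples of $u+\zeta$ one can construct a real polynomial map $\tilde p$ of degree at most $D'$ such that, for every $u\in\mathbb R^d$,
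$$\|\tilde p(u)-\sigma(p(u))\|_2\le\frac{\beta(p)}{K^2},\qquad \|\beta(\tilde p)\|_2\le e^{D'}\beta(p),\qquad \|\alpha(\tilde p)\|_2\le e^{D'}\alpha(p)^{1/4}\beta(p)^{3/4}.$$

*Proof.* Call the samples $w_k=u+\zeta_k$, for $0\le k\le D$, and $w',w''$. Write $\alpha=\alpha(p)$ and $\beta=\beta(p)$. Let $\beta_j$ be the $L^2$ norm of row $j$ of $J(u+\zeta)$, and let $V_j^2=\operatorname{Var}\operatorname{Re}p_j(u+\zeta)$. The Gaussian Poincaré inequality gives $V_j\le\beta_j$. If $p_j$ is constant we set $\tilde p_j=\sigma_j(p_j)$, so assume that all $V_j>0$.

**Step 1: an expansion with known coefficients.** We use Abel–Goncharov interpolation. Define homogeneous polynomials $\Gamma_k(t_0,\dots,t_{k-1})$ of degree $k$ by
$$\Gamma_0=1,\qquad \sum_{k=0}^m\Gamma_k\,\frac{t_k^{m-k}}{(m-k)!}=0\quad(m\ge1).$$
By induction, the absolute values of the coefficients of $\Gamma_k$ sum to at most $2^k$. Substitute the commuting directional derivatives $\partial_{\zeta_a}$ for $t_a$. Taylor's formula at $u$ gives
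$$p(u)=\sum_{k=0}^D\big[\Gamma_k(\partial_{\zeta_0},\dots,\partial_{\zeta_{k-1}})p\big](w_k).$$
For $\xi=(\xi_0,\dots,\xi_{k-1})$, define
$$x_k(\xi)=\operatorname{Re}\big[\Gamma_k(\partial_{\xi_0},\dots,\partial_{\xi_{k-1}})p\big](w_k).$$
With $c=\operatorname{Re}p(w_0)$ we obtain
$$p(u)=c+\sum_{k=1}^Dx_k(\zeta_{<k}).\tag{1}$$
The function $x_k$ is known from $w_k$, and its argument $\zeta_{<k}$ is independent of $w_k$. We regard it as a polynomial in $2dk$ real variables.

Let $\nabla$ differentiate along a common real shift of $\xi_0,\dots,\xi_{k-1}$. A mixed directional derivative at $w_k$ is a Fourier coefficient of the values at $w_k+\sum_ae^{i\theta_a}\zeta_{i_a}$. For fixed phases this point has the law of $u+a\zeta$ with $a\le D+1$. Apply (G2) to $p_j-p_j(u)$, to $J$, and to the rows of $J$. Since $K\ge2D\,2^D(D+1)^{D+1}$, we get
$$\|x_{k,j}\|_2\le KV_j,\quad \|\nabla x_{k,j}\|_2\le K\beta_j,\quad \mathbb E\|\nabla x_k\|_{\rm op}^2\le K^2\alpha^2.\tag{2}$$

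**Step 2: separating the terms.** Fix a coordinate $j$ and drop it from the notation. Set
$$T=K^{30D},\qquad m=T^3,\qquad\gamma=m^{-5},\qquad \rho=|\operatorname{Re}(p(w')-p(w''))|.$$
Then $\|\rho\|_2=\sqrt2V$, and $\rho>0$ almost surely. Put $x=p(u)-c$, so that $\|x\|_2=V$. By Chebyshev's inequality and (G1),
$$\Pr(|x|>T\rho)\le T^{-1}+CD\,T^{-1/(2D)}\le K^{-14}.$$
The function
$$\varphi(t)=\frac{\sigma(c+T\rho\arcsin(\sin t))-\sigma(c)}{T\rho}$$
is periodic, 1-Lipschitz and bounded by 2. Replacing $\sigma(c+x)$ by $\sigma(c)+T\rho\,\varphi(x/T\rho)$ causes an error of at most $2|x|\mathbf 1_{|x|>T\rho}$. By Hölder's inequality and (G1), its $L^2$ norm is at most $V/K^3$.

Next replace $\varphi$ by its Fejér mean $\sum_{|\nu|\le m}a_\nu e^{i\nu t}$. We have $|a_\nu|\le2$, and the uniform error is at most $C/\sqrt m$. This costs another $V/K^3$. By (1), our approximation is now
$$\sigma(c)+T\rho\sum_{|\nu|\le m}a_\nu\prod_{k=1}^DF_{k,\nu}(\zeta_{<k}),\qquad F_{k,\nu}=e^{i\nu x_k/(T\rho)} .\tag{3}$$
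The $a_\nu$ depend on the samples, but we only use their bound.

**Step 3: making the factors polynomial.** Given $w_k$ and $\rho$, each $F=F_{k,\nu}$ is a known function of an independent Gaussian vector. Put $U=U_{e^{-\gamma}}$. Then $|UF|\le1$. Since $x_k$ has degree at most $D$, conditionally on $\rho$ we have
$$\|UF-F\|_2\le\frac m{T\rho}\sqrt{2\gamma D}\,\|x_k\|_2 .$$
By (2), replacing every $F$ in (3) by $UF$ costs at most $K^2m^2\sqrt\gamma\,V\le V/K^3$.

Let $n_k=\gamma^{-2k}$ and $Q_{k,\nu}=\sum_{n\le n_k}e^{-\gamma n}\Pi_nF_{k,\nu}$. Conditionally on $w_k,\rho$, and hence conditionally on $\rho$ alone, (G1) gives
$$\|UF_{k,\nu}-Q_{k,\nu}\|_{2+\gamma}\le\tfrac2\gamma e^{-\gamma n_k/2},\qquad\|Q_{k,\nu}\|_r\le r^{n_k/2}\quad(r\ge2).$$
Replace the factors in the order $k=1,\dots,D$. By Hölder's inequality, the $k$-th replacement changes the product in $L^2$ by at most
$$\tfrac2\gamma\, e^{-\gamma n_k/2}\,(6D/\gamma)^{(n_1+\dots+n_{k-1})/2}\le\tfrac2\gamma e^{-1/(4\gamma)}\le\gamma/D .$$
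The resulting cost in (3) is at most $CTm\gamma V\le V/K^3$.

For real $z$, define the polynomial
$$\tilde p_j(z)=\sigma(c)+T\rho\operatorname{Re}\sum_\nu a_\nu\prod_{k=1}^DQ_{k,\nu}(w_0-z,\dots,w_{k-1}-z).$$
It is determined by the samples and has degree at most $2n_D=K^{O(D^2)}$. Its error at $u$ is at most $4V_j/K^3\le\beta_j/K^2$ in $L^2$. Summing the squares over $j$ proves the first claim.

**Step 4: the Jacobian.** We bound the Jacobian at $u+\zeta$ for a fresh $\zeta$. The real part in the definition may be dropped, because it averages a polynomial with its coefficientwise conjugate, and $\bar\zeta$ has the law of $\zeta$.

Up to sign, the Jacobian is then a sum of $D(2m+1)$ matrices $\operatorname{diag}(\Delta)Z$, one for each $(k,\nu)$. Restoring the index $j$, the entries of $\Delta$ and the rows of $Z$ are
$$\Delta_j=a_{\nu,j}\prod_{k'\ne k}Q_{k',\nu,j},\qquad Z_j=T\rho_j\nabla Q_{k,\nu,j}.$$
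The real-part variables of each argument are shifted by $-\zeta$. By (G3), this shift costs a factor of at most $(3D)^n$ on Hermite degree $n$. Since $\nabla\Pi_n=\Pi_{n-1}\nabla$,
$$Z=i\nu\sum_{n=1}^{n_k}e^{-\gamma n}\,\Pi_{n-1}\big[\operatorname{diag}(F_{k,\nu,j})_j\ \nabla x_k\big].$$
The diagonal matrix here is unitary.

Apply (G1), (G3) and (G4) to each factor conditionally on its own $w_k$ and on $w',w''$. Then average, using Hölder's inequality, (G1) and (2). For some $E=\exp(K^{O(D^2)})$ this gives
$$\|\Delta_j\|_8\le E,\qquad\|Z_j\|_4\le E\beta_j,\qquad \mathbb E\|Z\|_{\rm op}^2\le E^2\alpha\beta .$$
The first two bounds imply $\mathbb E\|\operatorname{diag}(\Delta)Z\|_F^2\le E^4\beta^2$.

For the spectral norm, split the rows according to whether $|\Delta_j|\le t$. The remaining rows have expected squared Frobenius norm at most
$$t^{-2}\sum_j\|\Delta_j\|_8^4\|Z_j\|_4^2\le E^6\beta^2/t^2 .$$
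Hence the spectral norm of $\operatorname{diag}(\Delta)Z$ has $L^2$ norm at most $tE\sqrt{\alpha\beta}+E^3\beta/t$. Take $t=(\beta/\alpha)^{1/4}$, sum over $(k,\nu)$, and choose $C_2$ large. ∎

### A.3 Passing All Layers

One observation with noise variance $s^2$ can be split into $k$ independent observations with variance $ks^2$, by adding Gaussian noises that sum to zero. Split the given observation into $h+1$ parts, indexed by $l=0,\dots,h$. Split part $l$ into $D_l+3$ parts and add private imaginary noise. This yields independent samples of $u+r_l\zeta$, where $r_l^2=(h+1)(D_l+3)s^2$ and
$$D_0=1,\qquad K_0=\lceil 2^hs/\varepsilon\rceil^{C_3},\qquad D_{l+1}=K_l^{C_2D_l^2},\qquad K_{l+1}=\lceil e^{D_{l+1}^2}\rceil .$$
Here $C_3$ is a large absolute integer.

Let $p_0(z)=z$. Obtain $p_{l+1}$ by applying Lemma 8 to $W^{(l+1)}p_l$ and $\sigma^{(l+1)}$, with parameters $D_l,K_l$, in the variable $z/r_l$. We measure $\alpha(p_l)$ and $\beta(p_l)$ in this variable. Multiplication by $W^{(l+1)}$ increases neither quantity. By (G2), passing from $r_l$ to $r_{l+1}$ costs a factor of at most $(D_{l+1}+3)^{D_{l+1}+1}$. Induction and Hölder's inequality therefore give
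$$\|\beta(p_l)\|_2\le K_l\sqrt d,\qquad\|\alpha(p_l)\|_2\le K_l\,d^{(1-4^{-l})/2}.$$
Each layer adds an error of at most $\sqrt d/K_l\le\varepsilon\sqrt d/(2h)$. The true layers are 1-Lipschitz, so $p_h(u)$ is within $\varepsilon\sqrt d/2$ of the last hidden vector in $L^2$.

The estimator applies the output layer to $\operatorname{Re}p_h(u+r_h\zeta)$, using a fresh sample. Given $p_h$, its mean is the output layer applied to $p_h(u)$. Its variance is at most $\alpha(p_h)^2$ by the Poincaré inequality. It remains to check that $K_hd^{-4^{-h}/2}\le\varepsilon/2$.

For $l\ge1$ we have $D_{l+1}\le\exp(D_l^5)$, and so $D_{l+1}^{10}\le\exp(D_l^{10})$. If $C$ in the hypothesis is large, then $D_1^{10}\le\Lambda_h(d)$. It follows that $D_h^{10}\le\ln d$. Both $4^h$ and $1/\varepsilon$ are at most $D_1\le(\ln d)^{1/10}$, and $D_1$ is large. Thus
$$K_hd^{-4^{-h}/2}\le2\exp\big((\ln d)^{1/5}-\tfrac12(\ln d)^{9/10}\big)\le\varepsilon/2 .\qquad∎$$

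## B Analysis of the Protocol

### B.1 Proof of Lemma 3

Let $\mathcal H$ list the pairs $(i,t_i)$ whose sampling probability is 1. It is a function of $S$, so it suffices to prove $H(B\mid S,\mathcal H)\le H(B\mid Y,\mathcal H)$.

Replace $Y_i$ by the sampling outcome $S_i$ one coordinate at a time, conditioning on $\mathcal H$ and on all other current outcomes. The conditioning does not change the channels from $t_i$ to $Y_i$ and $S_i$. If $i$ appears in $\mathcal H$, neither outcome adds information. Otherwise $w_i\le s$ on the conditional support.

Let $\pi$ be the conditional law of $t_i$, and let $\pi'$ be its law given also the value of $B$. Mutual information is an average of divergences, so it suffices to compare the divergences between the output laws under $\pi'$ and $\pi$. Put
$$\Theta=s^{-2}\sum_aw_i(a)^2\big(\sqrt{\pi'(a)}-\sqrt{\pi(a)}\big)^2 .$$
Kullback–Leibler divergence dominates squared Hellinger distance, so the divergence for $S_i$ is at least $C_0\Theta$.

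For $Y_i$, let $\phi$ be the standard Gaussian density and $\gamma_a=(u_i(a)-u_i^0)/s\in[-1,1]$. We have
$$|\phi(y-\gamma_a)-\phi(y)|\le|\gamma_a|(|y|+1)e^{|y|}\phi(y),\qquad\phi(y-\gamma_a)\ge e^{-|y|-1/2}\phi(y).$$
Since $\sum_a(\pi'(a)-\pi(a))=0$, the $\chi^2$ divergence is at most
$$C\Big(\sum_a|\pi'(a)-\pi(a)|\,|\gamma_a|\Big)^2\le4C\Theta,$$
by Cauchy–Schwarz. It dominates the Kullback–Leibler divergence, so $C_0=4C$ works. ∎

### B.2 Proof of Theorem 1(a)

The second bound follows from the first by prepending an identity layer of width $d$. For the first, multiply the signal in layer $l$ by $\sqrt N\tau^{-l}$ and rescale the activations accordingly. The norm is now 1 and $|x|\le\sqrt N$. After replacing $\varepsilon$ by $\varepsilon\tau^{-L}/2$, we need error at most $2\varepsilon\sqrt N$.

In Algorithm 1, put
$$t_i=(n_{k,i})_k,\qquad w_i=\max_k|n_{k,i}|,\qquad u_i=\sigma_i^{(1)}\Big(\frac\varepsilon P\sum_kn_{k,i}\Big).$$
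Then $|u_i-\sigma^{(1)}_i(0)|\le w_i$, $|u-x^{(1)}|\le\varepsilon\sqrt N$, and
$$\sum_iw_i^2\le\sum_{k,i}n_{k,i}^2\le NP^2/\varepsilon^2.\tag{4}$$
In particular, $t$ ranges over a finite set.

Let $F$ be the rest of the network, which has $h=L-2$ hidden layers, and let $\lambda=\Lambda_h(N)$. Put $\varepsilon'=c_1\varepsilon^3$ for a small absolute $c_1$. Put $s=2^{-h}\varepsilon'\lambda^{1/C}$, with $C$ from Theorem 2, and $\delta=C_0P^2/(\varepsilon s)^2$. If $\delta>1/20$, then $\lambda\le A_1^L$ for some $A_1$ depending only on the original $P,\tau,\varepsilon$. In that case sending all the integers proves the bound. So assume $\delta\le1/20$, which implies $s\ge1$.

*Correctness.* Fix a prior on $t$. Divide the line into cells of length $\varepsilon\sqrt N$ with a uniformly random offset. By Theorem 2, $\widehat F(u+sg)$ and $F(u)$ lie in different cells with probability at most $c_1\varepsilon^2$. Fix an offset with this property, and let $B$ be the cell of $F(u)$. It takes at most $4/\varepsilon+2$ values.

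Fano's inequality gives $H(B\mid u+sg)\le0.1$, and Lemma 3 gives $H(B\mid S)\le0.1$. Since $1-\max_a\pi(a)\le H(\pi)$ for every law $\pi$, the most likely cell given $S$ is correct with probability at least $0.9$.

Thus, for every prior, some decoder estimates $F(u)$ within $\varepsilon\sqrt N$ with probability at least $0.9$. There are finitely many inputs and success patterns, so the minimax theorem gives a randomized decoder that does so for every $t$. Finally, $|F(u)-f(x)|\le\varepsilon\sqrt N$.

*Cost.* By (4), at most $\delta N$ indices are announced in expectation. Abort if there are more than $r=\lceil10\delta N\rceil$, which has probability at most $0.1$. Describing a worker's set takes $O(r\ln(eN/r))$ bits. By (4) and concavity of the logarithm, its integers take $O(r\ln(2+s))$ bits. The total is $O(P^3\varepsilon^{-2}N/s)$, which has the required form. ∎

## C Proof of the Lower Bound

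### C.1 Proof of Lemma 4

Beckner's inequality [12] states the following. Let $0<\omega\le1$ and $p=1+\omega^2$. The operator $T_{i\omega}$, which multiplies Walsh degree $k$ by $(i\omega)^k$, is a contraction from $L^p$ to $L^{p/(p-1)}$ on the uniform cube.

A pair with correlation $z$ has the complex law $\mu_z(x,y)=(1+zxy)/4$. For each coordinate write
$$\mu_{\rho+i\beta}=|\rho|\,\mu_{\operatorname{sgn}\rho}+(1-|\rho|)\,\mu_{i\beta'},\qquad|\beta'|\le3|\beta|.$$
Expand the product as a convex combination, and fix the protocol's randomness. In each term, fix the inputs on the coordinates that carry a real law and on those with $\beta_a^2>t$. The total variation norm of $\mu_{i\beta'}$ is $\sqrt{1+\beta'^2}$. Summing over the fixed inputs therefore costs a factor of at most $\exp(9\sum_{\beta_a^2>t}\beta_a^2)$.

What remains is a deterministic $\ell$-bit protocol at purely imaginary correlations of modulus at most $\omega=3\sqrt t$. By multilinearity we may take them all to be $\pm i\omega$. By flipping bits of $X$ we may take them all to be $i\omega$.

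A rectangle $\mathcal A\times\mathcal B$ of uniform measure $\eta$ has complex measure $\langle\mathbf 1_{\mathcal A},T_{i\omega}\mathbf 1_{\mathcal B}\rangle$. By the inequalities of Hölder and Beckner, its modulus is at most $\eta^{1/p}$. The protocol has at most $2^\ell$ disjoint rectangles, so concavity bounds their total by $2^{\ell(1-1/p)}\le e^{9\ell t}$. ∎

### C.2 The Encoding

We now prove Theorem 5. Group the workers into two parties, each holding at least $N/3$ coordinates.

**Two scalar laws.** Let $w(t)$ be the probability density proportional to $(\sin t/t)^6$, and put
$$\nu_\pm(dt)=w(t)(1\pm\cos7t)\,dt .$$
We have $\int|w(t+iy)|\,dt\le Ce^{6|y|}$. Let $F$ be entire and bounded on horizontal strips. Shifting the contours for $e^{\pm7it}$ gives, for $y>0$,
$$\Big|\int F\,d(\nu_+-\nu_-)\Big|\le Ce^{-y}\sup_{|\operatorname{Im}z|=y}|F(z)| .\tag{5}$$
Taking $F=1$ and $y\to\infty$ shows that both $\nu_\pm$ are probability laws. They are distinct and symmetric, and they have finite fourth moments.

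**Parameters.** Let $J=\min\{L-2,\log^*N\}$. In C.3 we choose an absolute constant $\kappa\le\frac12$ that is a power of two, and a number $\kappa_1=2^{-C_4J}$ with $C_4$ an absolute integer. Put $R=\kappa^{-4}\ge16$, and let $k_0$ be a sufficiently large absolute constant. Put $k_{J+1}=N$. For $j=J,\dots,1$, let $k_j$ be the least power of two with
$$k_j\ge\max\{k_0,(4\ln k_{j+1})^2\}.$$
Downward induction gives $\sqrt{k_j}\le C\Lambda_{J+1-j}(N)$. In particular $\sqrt{k_1}\le C\lambda$. For large $N$ we also have
$$n:=k_1\prod_{j=2}^J(Rk_j)\le(\ln N)^3 .$$
Choose a power of two $T$ such that $m=2nT$ and $M=m/\kappa_1^2$ satisfy $N/6<M\le N/3$.

**The trees.** There are $T$ trees, independent given their roots. Each root is a bit of level $J$ and equals $b$.

Each bit $a$ of level $j$ draws a block $\theta\in\mathbb R^{k_j}$ of independent samples from $\nu_a$. For $j\ge2$, this block generates $Rk_j$ independent bits of level $j-1$, with means
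$$\tfrac12\sin\big(\kappa(H_j\theta)_i\big).$$
Here $H_j$ consists of $k_j$ columns of a Hadamard matrix of order $Rk_j$, divided by $\sqrt{k_j}$. Its rows have unit length and $H_j^{\mathsf T}H_j=RI$.

**The inputs.** Collect all level-1 blocks into $\theta^{(1)}\in\mathbb R^{nT}$, with $n$ coordinates per tree. Put $v=H\theta^{(1)}\in\mathbb R^m$. The columns of $H$ are distinct Walsh characters divided by $\sqrt m$, so $H^{\mathsf T}H=I$. Each $v_i$ generates $\kappa_1^{-2}$ independent pairs $(X_a,Y_a)$ with uniform marginals and correlation $\frac12\sin(\kappa_1v_i)$. The parties receive $X/\sqrt{2M}$ and $Y/\sqrt{2M}$, padded with zeros.

It remains to choose the characters. Let $q$ be the least positive integer with
$$288\,q\,2^{-q}\sqrt{k_1}\le1 .\tag{6}$$
Then $2^q\le C\lambda\ln\lambda$. We require any $2q$ or fewer characters of one tree to be linearly independent over $\mathbb F_2$. A greedy choice works. At each step fewer than $m/2$ characters have been used, and at most $(n+1)^{2q}=\exp(O((\ln\ln N)^2))<m/2$ others are forbidden.

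Let $\phi$ be a real vector supported on one tree, and let $z=H\phi$. The average of $z_i^{2q}$ equals the corresponding moment for independent signs, so it is at most $(2q|\phi|^2/m)^q$. Consequently
$$\sum_{i:\,z_i^2>t'}z_i^2\le4q\,2^{-q}|\phi|^2,\qquad\text{where } t'=4q|\phi|^2/m .\tag{7}$$

### C.3 The Network Recovers the Bit

Write $t_+=\max\{t,0\}$. An integrable law is determined by $t\mapsto\mathbb E(\theta-t)_+$. Hence there is a function $\psi(\theta)=a_1(\theta-t_0)_++a_0$ with mean $\pm1$ under $\nu_\pm$. Gaussian convolution is injective, so there is a function $\psi_1$ of the same form with mean $\pm1$ under $\nu_\pm*\mathcal N(0,4)$.

**An ideal decoder.** Suppose first that we are given $\hat\theta^{(1)}=\theta^{(1)}+2g$. We construct estimates $\hat a$ of the bits $a$ with the following property. Given the bits of a level and everything above them, the estimates of that level are independent. Each has mean $a$, second moment at most an absolute constant $V$, and a law depending only on $a$ and the level.

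At level 1, average $\psi_1$ over the block. At level $j\ge2$, let $\hat{\mathbf a}$ be the vector of estimates of a bit's children, and put
$$\hat\theta=\frac2{\kappa R}H_j^{\mathsf T}\hat{\mathbf a}.$$
We have $|\sin t-t|\le t^2$. Also $\mathbb E(H_j\theta)_i^4\le C$, because the coordinates of $\theta$ are independent and symmetric given the bit. Separating the mean given $\theta$ from the independent fluctuations yields
$$\frac1{k_j}\mathbb E|\hat\theta-\theta|^2\le C\kappa^2+\frac{4V}{\kappa^2R}=(C+4V)\kappa^2 .$$

For small $\kappa$, the block average of $\psi(\hat\theta)$ is therefore within $\frac12$ in $L^2$ of the block average of $\psi(\theta)$, for either value of the bit. Its two conditional means are within $\frac12$ of $\pm1$. An affine map with slope at most 2 and intercept at most 1 in absolute value makes them exactly $\pm1$. The resulting second moment is bounded in terms of $\psi$ alone. So we can fix $V$ first and $\kappa$ second, and the induction closes.

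The output is the average of the $T$ root estimates. Its mean squared distance from $b$ is at most $V/T=o(1)$. Equip every layer with the root-mean-square norm. All linear maps in this decoder then have norm at most $C$, so the decoder is $C^J$-Lipschitz.

**The actual input.** The first hidden layer computes
$$X_aY_a=(X_a+Y_a)_++(-X_a-Y_a)_+-1.$$
Let $\Sigma_i$ be the sum of the $\kappa_1^{-2}$ products generated by $v_i$. We feed $2\kappa_1H^{\mathsf T}\Sigma$ to the decoder.

Generate each product by thresholding a uniform variable. This couples it with an unbiased sign, independent of the trees, from which it differs with conditional probability at most $\kappa_1|v_i|/4$. Let $\Sigma_i^0$ be the sum of these signs. Given $v$, the variable $2\kappa_1(\Sigma_i-\Sigma_i^0)$ has mean $\sin(\kappa_1v_i)/\kappa_1$ and variance at most $4\kappa_1|v_i|$.

Tusnády's inequality [16] couples a sum of $k$ unbiased signs with $\sqrt k\,g$, for a scalar Gaussian $g$, within $C(1+g^2)$. We thus obtain independent standard Gaussians $g_i$, independent of the trees, with $\|\kappa_1\Sigma_i^0-g_i\|_2\le C\kappa_1$. Since $\mathbb Ev_i^4\le C$,
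$$\mathbb E(2\kappa_1\Sigma_i-v_i-2g_i)^2\le C\kappa_1 .$$
The vector $H^{\mathsf T}(v+2g)$ is exactly an ideal input. The actual and ideal outputs therefore differ by at most $C^J\sqrt{\kappa_1}$ in $L^2$. Choose $C_4$ to make this at most $0.01$. Chebyshev's inequality gives part 1 of Theorem 5.

The network has $J+1$ hidden layers, each of width at most $2M\le N$. The product of its root-mean-square operator norms is at most $C^{J+2}/\kappa_1$. Dividing each layer by the square root of its width turns these into spectral norms. If $L>J+2$, append scalar ReLU layers that act as the identity on the bounded range of the output. By homogeneity of the ReLU we can equalize the norms, so each is at most an absolute constant $\tau_0$.

### C.4 Short Protocols Do Not Recover the Bit

Consider a protocol with $\ell\le2^{-q}M$ bits, and note that $2^{-q}M\ge cN/(\lambda\ln\lambda)$. Say that it accepts when it guesses $+1$.

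Select one tree. Fix the roots of the other trees arbitrarily and average over their descendants. Let $G_j$ be the acceptance probability as a multilinear function of the level-$j$ bits of the selected tree. Write $\partial_S$ for the mixed derivative in a set $S$ of these bits. It is an iterated half-difference. We claim that, everywhere on the cube,
$$|\partial_SG_j|\le(Rk_{j+1})^{-|S|}.\tag{8}$$
This is clear for empty $S$, so let $S$ be nonempty.

Let $F_j$ be the acceptance probability as a function of the level-$j$ blocks of the tree. It is an average of polynomials in sines of real affine forms, so it is entire and bounded on horizontal strips. For each bit in $S$, telescope $\nu_+^{\otimes k_j}-\nu_-^{\otimes k_j}$ into $k_j$ terms, each containing one factor $\nu_+-\nu_-$. Applying (5) with $y=\sqrt{k_j}$ gives
$$|\partial_SG_j|\le\big(Ck_je^{-\sqrt{k_j}}\big)^{|S|}\sup|F_j(\theta+i\phi)| .$$
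The supremum is over real $\theta$ and over vectors $\phi$ that have one entry $\pm\sqrt{k_j}$ in each block of $S$ and are zero elsewhere. It suffices to prove
$$\ln|F_j(\theta+i\phi)|\le|S|\sqrt{k_j}/4 .\tag{9}$$
Indeed, for large $k_0$ we have $Ck_je^{-3\sqrt{k_j}/4}\le e^{-\sqrt{k_j}/4}/R\le(Rk_{j+1})^{-1}$.

**Level 1.** Put $z=H\phi$. For large $N$, every $|z_i|\le n\sqrt{k_1/m}\le\frac12$. A correlation generated by coordinate $i$ then has real part at most $\frac23$ and imaginary part at most $\kappa_1|z_i|$ in absolute value. There are $\kappa_1^{-2}$ such correlations.

Apply Lemma 4 with $t=\kappa_1^2t'$, which is at most $\frac19$ for large $N$. We have $\ell t\le4q2^{-q}|\phi|^2$ and $|\phi|^2=k_1|S|$. By (7) and (6),
$$\ln|F_1(\theta+i\phi)|\le72\,q\,2^{-q}k_1|S|\le|S|\sqrt{k_1}/4 .$$

**Level $j\ge2$.** By averaging, (8) for $G_{j-1}$ holds at every real point $r$ of the solid cube. The multilinear Taylor formula gives, for complex $e$,
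$$|G_{j-1}(r+e)|\le\prod_i\Big(1+\frac{|e_i|}{Rk_j}\Big).$$
The shift $i\phi$ affects $Rk_j|S|$ of the means. It adds $\pm i\kappa$ to the argument of each corresponding sine, so each mean moves by at most $e^\kappa-1\le1$. Thus $\ln|F_j(\theta+i\phi)|\le|S|$. This proves (9), and (8) follows by induction.

At level $J$, (8) says that flipping one root changes the acceptance probability by at most $2/(RN)$, whatever the other roots are. Flipping all $T\le N$ roots changes it by at most $2/R$. The protocol therefore guesses $b$ with probability at most $\frac12+\frac1R<0.6$. This proves part 2 of Theorem 5. ∎
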